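# Order Barriers for Regularized Contact Problems with Averaged Nodal Normals

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the worst-case accuracy of the discretization behind the multigrid semismooth Newton method of Ulbrich, Ulbrich and Bratzke: linear elements on an inscribed polyhedron, nodal constraints with averaged face normals, and a Moreau-Yosida penalty with parameter $\alpha$, here without shift. We consider smooth three-dimensional linear elastic bodies, $H^2$-solutions, and quasiuniform meshes of size $h$. If the set where the contact pressure lies in $(0,t)$ has area $O(t^\gamma)$, $0\le\gamma\le1$, then area-weighted normals give the energy error $O(\alpha+h^{1/2}(h/(h+\alpha))^{(1+\gamma)/2})$. For each $\gamma\in(0,1]$ we construct a problem and meshes for which this is also a lower bound, for all $\alpha\in[0,1]$ and all nonnegative averaging weights. The best worst-case order is thus $(2+\gamma)/(3+\gamma)\le3/4$, and the order is $1/2$ if $\alpha=O(h)$. For area weights, the lower bound with $\gamma=1$ holds with high probability on randomly perturbed meshes whenever the body slides in a curved direction under positive pressure. In both cases, as $h,\alpha\to0$, the pressure converges in $L^2$ if and only if $h/\alpha\to0$. In that regime the contraction number of the multigrid cycle tends to one.

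## 1 Introduction

We study how accurate the discrete solutions of a regularized contact problem can be if the normal of a curved contact boundary is computed from the mesh. The problem is

$$\min_{u\in\mathbf U}J(u)\quad\text{subject to}\quad n\cdot u\le\psi\quad\text{on }\Gamma_C. \tag{1}$$

Here, $J$ is the energy of a linear elastic body $\Omega\subset\mathbb R^3$, $\mathbf U$ is the space of $H^1$-displacements that vanish on $\Gamma_D$, $n$ is the outer unit normal, and $\psi$ is the gap to a rigid obstacle.

Ulbrich, Ulbrich and Bratzke [14] replace the constraint by a Moreau-Yosida penalty with parameter $\alpha$. They prove that this costs $O(\alpha)$ if the contact pressure $\bar y$ lies in $H^{1/2}$. They then discretize by linear elements on a polyhedral approximation of $\Omega$ and propose, as nodal normal, the area-weighted mean of the adjacent face normals. Their level-independent multigrid bound is stated under a condition that reads $\alpha=O(h)$ on quasiuniform meshes. This range suffices to balance the two errors if the total error is $O(h+\alpha)$.

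We show that on general quasiuniform meshes the total error is instead governed by

$$R_\gamma(h,\alpha)=\alpha+h^{1/2}\Big(\frac h{h+\alpha}\Big)^{(1+\gamma)/2}, \tag{2}$$

where $\gamma\in[0,1]$ measures the size of the set on which the pressure is small but positive. Note that

$$R_\gamma\asymp h^{1/2}\ \text{ for }\alpha=O(h),\qquad \min_{0\le\alpha\le1}R_\gamma\asymp h^{\frac{2+\gamma}{3+\gamma}}\ge h^{3/4}. \tag{3}$$

For area weights we prove the upper bound $CR_\gamma$. For every $\gamma>0$ we give an example in which no nonnegative weights do better, even weights chosen with knowledge of the exact surface and solution. Area weights are therefore optimal among averaging rules in the worst case. For area weights, the lower bound $cR_1$ needs no special construction: it holds after a small random perturbation of any quasiuniform mesh, provided that the body slides in a curved direction somewhere under positive pressure.

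In these situations a suitably regularized discrete solution is asymptotically more accurate than the exactly constrained one. The gain requires $\alpha\gg h$, and we show that the cycle of [14] then loses its uniform contraction. Our lower bounds concern irregular meshes. We claim no loss of order under uniform refinement of a fixed mesh, and we do not contradict the theorems or experiments of [14].

Several related results are available. On polyhedral bodies, Chouly and Hild [2] analyzed the penalty method and identified $\alpha=h$ as the appropriate choice, and Drouet and Hild [4] proved optimal order for the constrained problem. On curved domains, approximate normals have mainly been studied for the linear slip condition in fluid flow. Verfürth [15] obtained the order $1/2$, which Bänsch and Deckelnick [1] improved using exact normals. Closest to our work are the upper bounds for penalized slip conditions by Dione and Urquiza [3], who reach the order $2/3$ with face normals, and by Kashiwabara, Oikawa and Zhou [8]. Our bound $CR_0$ is the unilateral counterpart of these. Averaged normals are known to be only first order accurate in general [11], although suitable weights are exact on spheres [10]. The mass conservation property of area weights goes back to Engelman, Sani and Gresho [6], and Lemma 4 is a local version of it. To our knowledge, the rates $R_\gamma$ for $\gamma>0$ and the matching lower bounds are new.

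Section 2 describes the problem and its discretization. The upper bounds are derived in section 3 and the lower bounds in section 4. Section 5 draws the consequence for the multigrid cycle. Two technical proofs are given in the appendix.

## 2 Problem setting

Let $\Omega\subset\mathbb R^3$ be a bounded domain whose $C^\infty$-boundary is the disjoint union of two nonempty closed surfaces $\Gamma_C$ and $\Gamma_D$. Near $\partial\Omega$, let $d$ be the signed distance, $n=\nabla d$ the outer normal, $W=\nabla^2d$ the shape operator, and $\pi$ the closest point projection. With Lamé constants $\lambda,\mu>0$ we set

$$J(u)=\int_\Omega\tfrac12\sigma(u):\varepsilon(u)-f\cdot u\,dx,\qquad\sigma(u)=2\mu\varepsilon(u)+\lambda\operatorname{div}(u)I,$$

where $\varepsilon(u)$ is the symmetric gradient.

**Assumption (R)** There holds $f\in L^2(\mathbb R^3)^3$, $\psi\in C^2(\mathbb R^3)$, and the solution $\bar u$ of (1) lies in $H^2(\Omega)^3$.

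For regularity results of this kind, see [9]. We fix an extension $\bar u\in H^2(\mathbb R^3)^3$, which is $\frac12$-Hölder continuous. The pressure $\bar y\in H^{1/2}(\Gamma_C)$ and the gap $\bar g=\psi-n\cdot\bar u\in H^{3/2}(\Gamma_C)$ satisfy

$$-\operatorname{div}\sigma(\bar u)=f\ \text{ in }\Omega,\qquad\sigma(\bar u)n=-\bar yn,\quad\bar y\ge0,\quad\bar g\ge0,\quad\bar y\bar g=0\ \text{ on }\Gamma_C. \tag{4}$$

**Assumption (G$_\gamma$)** For all $t>0$, the set $\{0<\bar y<t\}$ has area at most $Ct^\gamma$.

Conditions of this type are familiar from the convergence theory of semismooth Newton methods [13]. Assumption (G$_0$) always holds, and a Hertzian pressure profile satisfies (G$_1$).

### 2.1 Discretization

**Assumption (T)** $\mathcal T_h$ is a conforming tetrahedral mesh of a polyhedron $\Omega_h$. Its elements have diameter at most $C_Th$ and inradius at least $h/C_T$. The boundary vertices lie on $\partial\Omega$, and $\pi:\partial\Omega_h\to\partial\Omega$ is bijective.

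On a boundary face $F$ with outer normal $n_F$ we then have $|d|\le Ch^2$ and $|n_F-n|\le Ch$, see [5]. Let $\Gamma_h$ be the part of $\partial\Omega_h$ that corresponds to $\Gamma_C$. Functions on $\Gamma_C$ are transferred to $\Gamma_h$ by $\pi$. The letters $p,q$ denote vertices of $\Gamma_h$, $\phi_p$ is the hat function, and $m_p=\int_{\Gamma_h}\phi_p\asymp h^2$.

We use unit vectors $n_p$ and numbers $\psi_p$ with

$$|n_p-n(p)|\le Ch,\qquad|\psi_p-\psi(p)|\le Ch^2. \tag{5}$$

The $n_p$ are called *averaged normals* if $n_p$ is a positive multiple of $\sum_{F\ni p}\omega_{F,p}n_F$, with arbitrary weights $\omega_{F,p}\ge0$ that do not all vanish. Averaged normals satisfy (5). *Area weights* are $\omega_{F,p}=|F|$.

Nodal vectors $z=(z_p)$ are identified with piecewise linear functions on $\Gamma_h$. Products and inequalities are understood nodewise. We write

$$(y,z)_h=\sum_pm_py_pz_p,\quad\|z\|_0^2=(z,z)_h,\quad\|z\|_{1/2}=\|z\|_{H^{1/2}(\Gamma_h)},\quad\|y\|_{-1/2}=\sup_{z\ne0}\frac{(y,z)_h}{\|z\|_{1/2}}.$$

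Let $\mathbf U_h$ be the space of continuous piecewise linear displacements that vanish on $\partial\Omega_h\setminus\Gamma_h$, with the $H^1(\Omega_h)$-norm $\|\cdot\|$. Let $a_h$ be the elastic bilinear form on $\Omega_h$, and put $(B_hv)_p=n_p\cdot v(p)$. For $\alpha\in[0,1]$, the discrete displacement $u_h\in\mathbf U_h$, pressure $y$ and gap $g$ are uniquely determined by

$$a_h(u_h,v)+(y,B_hv)_h=\int_{\Omega_h}f\cdot v\quad\forall\,v\in\mathbf U_h, \tag{6}$$

$$(B_hu_h)_p-\psi_p=\alpha y_p-g_p,\qquad y_p\ge0,\quad g_p\ge0,\quad y_pg_p=0. \tag{7}$$

For $\alpha=0$ this is the exactly constrained problem. For $\alpha>0$ it is the system [14, (46)] with zero shift and parameter $\alpha/2$, since $\|\phi_p\|_{L^2(\Gamma_h)}^2=m_p/2$. The dual basis averages $\psi_p$ used there are exact for piecewise linear functions and hence satisfy (5).

Throughout, (R), (T) and (5) are assumed and $h$ is sufficiently small. The constants $c,C>0$ and the threshold for $h$ may depend on the data and on the constants in the assumptions, but not on $h$, $\alpha$ or the weights. The quantity of interest is

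$$E=\|u_h-\bar u\|_{H^1(\Omega_h)}.$$

## 3 Error estimates

An error in the normal acts like a perturbation of the obstacle by the *defect*

$$\delta_p=(n_p-n(p))\cdot\bar u(p)+\psi(p)-\psi_p,\qquad|\delta_p|\le Ch.$$

**Theorem 1** *Let $\alpha\in[0,1]$.*

a) *For all normals satisfying (5),*
$$E+\sqrt{h+\alpha}\,\|y-\bar y\|_{L^2(\Gamma_h)}\le C\Big(h+\alpha+\frac{\|\delta\|_0}{\sqrt{h+\alpha}}\Big)\le CR_0(h,\alpha).$$

b) *For area weights and under Assumption (G$_\gamma$), $0\le\gamma\le1$, there holds $E\le CR_\gamma(h,\alpha)$.*

*Remark 1* Part a) gives $E=O(h+\alpha)$ if $\|\delta\|_0=O(h^{3/2})$. This covers normals that are second order accurate at all but $O(1/h)$ vertices.

The proof occupies the remainder of this section.

### 3.1 Auxiliary estimates

With the nodal interpolant $I_h$, we abbreviate

$$e=u_h-I_h\bar u,\qquad X=\|e\|+h,\qquad\tilde y_p=\frac1{m_p}\int_{\Gamma_h}\phi_p\bar y\ \ge0,\qquad w=y-\tilde y.$$

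Then $|E-X|\le Ch$. Writing $\bar g$ also for the nodal vector $(\bar g(p))$, we obtain from (7)

$$B_he+\delta=\alpha y-g+\bar g. \tag{8}$$

**Lemma 1** *The form $a_h$ is uniformly coercive on $\mathbf U_h$. Moreover:*

a) *$\|B_hv\|_{1/2}\le C\|v\|$, and every $z$ equals $B_hv$ for some $v\in\mathbf U_h$ with $\|v\|\le C\|z\|_{1/2}$.*

b) *$\|z\|_{1/2}\le Ch^{-1/2}\|z\|_0$ and $\|z\|_0\le Ch^{-1/2}\|z\|_{-1/2}$. For fixed $K$,*
$$h\sum_{|p-q|\le Kh}|z_p-z_q|^2\le C_K\|z\|_{1/2}^2.$$

c) *The nodewise positive part satisfies $\|[z]_+\|_{1/2}\le C\|z\|_{1/2}$.*

d) *$\|\tilde y\|_{1/2}\le C$ and $\|\tilde y-\bar y\|_{L^2(\Gamma_h)}^2\le\sum_p\int_{\Gamma_h}\phi_p|\bar y-\tilde y_p|^2\le Ch$.*

*Proof* See appendix A.1.

**Lemma 2** *There holds $(\tilde y,\bar g)_h\le Ch^2$ and*
$$|a_h(e,v)+(w,B_hv)_h|\le Ch\|v\|\quad\forall\,v\in\mathbf U_h. \tag{9}$$

*Proof* See appendix A.2.

From (9) and Lemma 1 a), b) we conclude

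$$\|w\|_{-1/2}\le CX,\qquad\|w\|_0\le Ch^{-1/2}X. \tag{10}$$

The next lemma is a discrete version of the energy argument in [14, Thm. 2], with a free correction $\xi$ of the comparison pressure.

**Lemma 3** *Let $|\xi|\le\tilde y$ and $z=\tilde y+\xi$. Then*
$$c\|e\|^2+\alpha\|y-z\|_0^2\le C(h+\alpha+\|\xi\|_{-1/2})^2+(y-z,\delta-\alpha\xi)_h.$$

*Proof* We take $v=e$ in (9) and use $w=(y-z)+\xi$. This gives
$$a_h(e,e)+(y-z,B_he)_h\le C(h+\|\xi\|_{-1/2})\|e\|.$$
By (8),
$$B_he=\alpha(y-z)+\alpha\tilde y+(\bar g-g)-(\delta-\alpha\xi).$$
Since $0\le z\le2\tilde y$ and $yg=0$, Lemma 2 yields $(y-z,\bar g-g)_h\ge-(z,\bar g)_h\ge-Ch^2$. By (10) and Lemma 1 d),
$$\alpha|(y-z,\tilde y)_h|\le C\alpha(X+\|\xi\|_{-1/2}).$$
Coercivity and Young's inequality complete the proof. □

For area weights, the main part of the defect consists of face contributions that sum to zero.

**Lemma 4** *For area weights there are numbers $\beta_{F,p}$ with*
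$$\delta_p=\frac1{m_p}\sum_{F\ni p}\beta_{F,p}+O(h^{3/2}),\qquad\sum_{p\in F}\beta_{F,p}=0,\qquad|\beta_{F,p}|\le Ch^3.$$

*Proof* The vector $\sum_{F\ni p}\int_F\phi_pn_F=\frac13\sum_{F\ni p}|F|n_F$ has length $m_p(1+O(h^2))$, because $n_F\cdot n(p)=1+O(h^2)$. Hence
$$m_p(n_p-n(p))=\sum_{F\ni p}\int_F\phi_p(n_F-n)+\sum_{F\ni p}\int_F\phi_p(n-n(p))+O(h^4).$$
The gradient of $d$ along $F$ is $\nabla_Fd=n-n_F+O(h^2)$. We insert this in the first sum and integrate by parts. The two conormals at an edge add up to $O(h)$ and $|d|\le Ch^2$, so the edge terms are $O(h^4)$. In the second sum we replace $n$ by its linear interpolant. Thus $m_p(n_p-n(p))=\sum_{F\ni p}b_{F,p}+O(h^4)$, where
$$b_{F,p}=\int_Fd\,\nabla_F\phi_p+\sum_{q\in F}(n(q)-n(p))\int_F\phi_p\phi_q=O(h^3).$$
We have $\sum_{p\in F}b_{F,p}=0$, by $\sum_{p\in F}\nabla_F\phi_p=0$ and by antisymmetry in $p,q$. Now set $\beta_{F,p}=b_{F,p}\cdot\bar u(x_F)$, with $x_F$ the centroid of $F$, and use $|\bar u(x_F)-\bar u(p)|\le Ch^{1/2}$. □

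### 3.2 Proof of Theorem 1

a) Lemma 3 with $\xi=0$ and the second estimate in (10) give

$$\|e\|^2+(h+\alpha)\|w\|_0^2\le C(h+\alpha)^2+C\|\delta\|_0\|w\|_0. \tag{11}$$

The assertion follows from Young's inequality and Lemma 1 d).

b) For $\alpha\le h$ we have $R_\gamma\asymp R_0$, so let $\alpha>h$. The idea is to let the penalty absorb the defect wherever the pressure is large enough to stay nonnegative. Put $\delta^0_p=m_p^{-1}\sum_F\beta_{F,p}$, and fix a constant $b$ with $m_p^{-1}\sum_F|\beta_{F,p}|\le bh$. We define
$$t=\frac{bh}\alpha,\qquad\chi_p=\min\Big(1,\frac{\tilde y_p}t\Big),\qquad\chi_F=\min_{p\in F}\chi_p,\qquad\xi_p=\frac1{\alpha m_p}\sum_{F\ni p}\chi_F\beta_{F,p}.$$
Then $|\xi_p|\le t\chi_p\le\tilde y_p$, so Lemma 3 applies. There are $O(h^{-2})$ edges $pq$. Hence Lemma 4 and Lemma 1 b) yield, for every nodal vector $v$,
$$|(\xi,v)_h|\le\frac{Ch^3}\alpha\sum_{pq}|v_p-v_q|\le\frac{Ch^{3/2}}\alpha\|v\|_{1/2}.$$
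Thus $\|\xi\|_{-1/2}\le Ch^{3/2}/\alpha$. Next, since $bh(1-\chi)=\alpha[t-\tilde y]_+$, we can write

$$\delta-\alpha\xi=r+\alpha[t-\tilde y]_+-(1-\chi)(bh-\delta^0), \tag{12}$$

where $r_p=\delta_p-\delta_p^0+m_p^{-1}\sum_F(\chi_p-\chi_F)\beta_{F,p}$. We pair the three terms with $y-z$.

For the first term, Lemma 1 b), d) give
$$\|r\|_0^2\le Ch^3+Ch^4t^{-2}\sum_{pq}|\tilde y_p-\tilde y_q|^2\le Ch\alpha^2.$$
Therefore $(y-z,r)_h\le\alpha\|y-z\|_0^2+Ch\alpha$.

By Lemma 1 c), d), $t\le b$ and (10), the second term contributes at most $C\alpha(X+\|\xi\|_{-1/2})$.

For the third term we use $y\ge0$, $0\le z\le2\tilde y$ and $0\le bh-\delta^0\le2bh$. Its contribution is at most $4bh\sum_pm_p\Theta(\tilde y_p)$, where $\Theta(s)=s[1-s/t]_+$. The function $\Theta$ is 1-Lipschitz on $[0,\infty)$. Lemma 1 d) and (G$_\gamma$) thus imply
$$\sum_pm_p\Theta(\tilde y_p)\le\int_{\Gamma_h}\Theta(\bar y)+Ch^{1/2}\le C(t^{1+\gamma}+h^{1/2}).$$

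Inserting these bounds in Lemma 3, we arrive at
$$\|e\|^2\le C\big(\alpha^2+h^3\alpha^{-2}+h^{3/2}+h(h/\alpha)^{1+\gamma}\big).$$
Finally, $2h^{3/2}\le\alpha^2+h^3\alpha^{-2}$ and $h^3\alpha^{-2}\le h(h/\alpha)^{1+\gamma}$. □

## 4 Lower bounds

Since $|E-X|\le Ch$ and $R_\gamma\ge ch^{3/4}$, it suffices to prove the lower bounds for $X$. We begin with the term $\alpha$ in (2).

**Lemma 5** *If $\bar y\ne0$, then $X\ge c\alpha$.*

*Proof* By (7), (8) and $\bar g\ge0$, there holds $\alpha y\le|B_he|+|\delta|$. Hence $\alpha(y,1)_h\le CX$. With (10) and $\alpha\le1$ we get $\alpha\int_{\Gamma_h}\bar y=\alpha(y-w,1)_h\le CX$. □

### 4.1 A barrier for all averaging rules

**Theorem 2** *For every $\gamma\in(0,1]$ there are a problem satisfying (R) and (G$_\gamma$) and meshes $\mathcal T_h$, $h=2\pi/N$, satisfying (T), such that*
$$E\ge cR_\gamma(h,\alpha)$$
*for all large $N$, all $\alpha\in[0,1]$ and all averaged normals. The data are $C^\infty$ if $1/\gamma$ is an even integer.*

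Thus Theorem 1 b) is sharp for $\gamma\in(0,1]$. Taking $\gamma$ small in (3) shows that no choice of weights and of $\alpha$ gives a fixed order above $2/3$ for all smooth data and all meshes satisfying (T).

*Proof* On a saddle surface, the interior of an inscribed triangle can meet the surface. A vertex inserted there sees only one face normal, so that the weights have no influence. We arrange such vertices in stripes.

*Step 1: The problem.* Let
$$\Xi(\rho,\theta,\varphi)=\big((2+\rho\cos\theta)\cos\varphi,\ (2+\rho\cos\theta)\sin\varphi,\ \rho\sin\theta\big).$$
Let $\Omega$ be the toroidal shell $\frac12<\rho<1$, with $\Gamma_C=\{\rho=1\}$. We set $\psi=0$ and $\bar y=|\sin\varphi|^{1/\gamma}$. This function is Lipschitz and satisfies (G$_\gamma$).

By the trace theorem there is $v\in H^2(\Omega)^3$ with $v=0$ and $\partial_nv=-\bar yn/(\lambda+2\mu)$ on $\Gamma_C$. It satisfies $\sigma(v)n=-\bar yn$ and can be chosen smooth if $\bar y$ is smooth. Let $\bar u$ be $e_3\times x+v$, multiplied by a cutoff that equals one near $\Gamma_C$ and zero near $\Gamma_D$. Put $f=-\operatorname{div}\sigma(\bar u)$. The rotation $e_3\times x$ is stress free and tangential, so (4) holds with $\bar g=0$. Hence $\bar u$ solves (1).

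*Step 2: The grid.* Let $\eta\in(0,1)$ be a constant that will be fixed in step 5. We start from a tensor grid with steps $\asymp h$ in $\rho$, $h$ in $\theta$, and $h/2$ in $\varphi$. For $j\ge3$ put
$$L_j=2^jh,\qquad I_j=\big[(\eta2^{-j-1})^\gamma,(\eta2^{-j})^\gamma\big].$$
Whenever $[2iL_j,(2i+2)L_j]\subset I_j$ for an integer $i$, we divide every $\varphi$-interval in the right half of this interval into 16 equal parts. The new intervals are called *short* and the undivided ones *long*. We split each box into six tetrahedra along its main diagonal and map the vertices by $\Xi$. The aspect ratios are bounded, so (T) holds with a constant independent of $\eta$.

The four vertices of a grid cell on $\Gamma_C$ form a planar trapezoid, since its two chords in the $\varphi$-direction are parallel. Its normal $n_F$ lies in the meridian plane of the mid-angle $\varphi_F$ and has radial component $\cos\theta+O(h)$. For a point $p$ of the trapezoid with angles $\theta_p,\varphi_p$, it follows that

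$$n_F\cdot(e_3\times p)=k(\theta_p)(\varphi_p-\varphi_F)+O(h^2),\qquad k(\theta)=-(2+\cos\theta)\cos\theta. \tag{13}$$

On the *belt* $|\theta-\pi|\le\pi/3$ there holds $\frac34\le k\le1$.

*Step 3: Flat vertices.* Consider a long cell in the belt. Parametrize its trapezoid bilinearly by $x(s,t)$, where $s,t\in[0,1]$ correspond to $\varphi$ and $\theta$, respectively. Since $n\cdot\Xi_{\theta\theta}=-1$ and $n\cdot\Xi_{\varphi\varphi}=k$ on $\Gamma_C$, Taylor expansion gives
$$d(x(s,t))=\frac{h^2}2\Big(\frac k4s(1-s)-t(1-t)\Big)+O(h^3).$$
For $s=\frac34$, the first term in the bracket lies in $[\frac9{256},\frac3{64}]$. Hence $d>0$ at $t=\frac1{40}$ and $d<0$ at $t=\frac1{10}$. A zero in between is a point $p\in\Gamma_C$ in the interior of a boundary face $F$, with barycentric coordinates bounded away from zero.

We insert this *flat vertex* and split the adjacent tetrahedron into three. Doing so in every long cell of the belt defines $\mathcal T_h$ and preserves (T).

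At a flat vertex every averaged normal equals $n_F$, and $\varphi_p-\varphi_F=h/8+O(h^2)$. We call a vertex of the belt *fine* if both adjacent $\varphi$-intervals are short. At a fine vertex, $|\varphi_p-\varphi_F|=h/64$ for all adjacent faces. Since $\delta_p=n_p\cdot(e_3\times p)+O(h^2)$, (13) yields, for all weights,

$$\delta_p\ge\frac h{12}\ \text{ at flat vertices},\qquad|\delta_p|\le\frac h{48}\ \text{ at fine vertices}. \tag{14}$$

*Step 4: Test functions.* If $\alpha\ge h^{2/3}$, then $R_\gamma\le2\alpha$ and Lemma 5 proves the theorem. Otherwise, let $j\ge3$ be minimal with $L:=L_j\ge\alpha$. Then $L\asymp h+\alpha$ and $L\le2h^{2/3}$.

Consider the rectangles $Q=[i'L,(i'+1)L]\times[2iL,(2i+2)L]$ in the $(\theta,\varphi)$-plane, with integers $i,i'$, that lie in the belt and have $\varphi$-range in $I_j$. Since $|I_j|\asymp(h/L)^\gamma\ge ch^{1/3}$ is much larger than $L$, their total area is $A\asymp(h/L)^\gamma$. In view of Lemma 5, it remains to prove

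$$X\ge cY,\qquad Y:=h(A/L)^{1/2}\asymp h^{1/2}(h/L)^{(1+\gamma)/2}. \tag{15}$$

At vertices in the interior of these rectangles, the choice of $I_j$ gives

$$ch/L\le\tilde y_p\le\eta h/L. \tag{16}$$

Each $Q$ consists of a square $Q^+$ of long cells and a square $Q^-$ of short cells. Let $0\le\zeta_Q^\pm\le1$ be $C/L$-Lipschitz, zero outside the interior of $Q^\pm$, and one on the concentric square of side $L/2$. Put $v=B_he$, and let $v_Q$ be its mean over the faces belonging to $Q$. For any subfamily of rectangles and either sign, define the nodal vectors
$$\Phi=\sum_Q\zeta_Q^\pm,\qquad z=\sum_Q\zeta_Q^\pm(v-v_Q).$$
By Poincaré's inequality on each $Q$, the linear map $v\mapsto z$ is uniformly bounded in $L^2$ and in $H^1$, and has norm at most $CL$ from $H^1$ to $L^2$. Interpolation (see appendix A.1) and Lemma 1 a) give the first two of the bounds

$$\|z\|_{1/2}\le CX,\qquad\|z\|_0\le CL^{1/2}X,\qquad\|\Phi\|_{1/2}\le C(A/L)^{1/2}. \tag{17}$$

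The third follows from $\|\Phi\|_{1/2}^2\le C\|\Phi\|_{L^2}\|\Phi\|_{H^1}$.

*Step 5: Two cases.* Suppose first that $v_Q>-h/24$ for at least half of the rectangles. We show that the flat vertices then carry too much load. Form $\Phi$ and $z$ from these rectangles with the sign $+$. At a flat vertex with $\Phi_p=1$, (8) and (14) give
$$\alpha y_p\ge v_p+\delta_p\ge z_p+h/24.$$
The weights $m_p$ of these vertices add up to at least $cA$. Summing and using $y\ge0$, (10), (16), (17) and $\alpha\le L$, we obtain
$$c_1hA\le\alpha(\tilde y+w,\Phi)_h+CA^{1/2}\|z\|_0\le C_1\eta hA+C(AL)^{1/2}X.$$
The constants $c_1,C_1$ do not depend on $\eta$. We fix $\eta\le c_1/(2C_1)$, and (15) follows.

Otherwise, $v_Q\le-h/24$ for at least half of the rectangles, and the fine vertices carry too little load. Form $\Phi$ and $z$ from these rectangles with the sign $-$. If $\Phi_p>0$ and $y_p>0$, then $p$ is fine and $v_p=\alpha y_p-\delta_p\ge-h/48$, so that $z_p\ge\frac h{48}\Phi_p$. Hence $(y,z-\frac h{48}\Phi)_h\ge0$. With (10), (16) and (17), this implies
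$$cY^2\le\tfrac h{48}(\tilde y,\Phi)_h\le(\tilde y,z)_h+\big(w,z-\tfrac h{48}\Phi\big)_h\le CXY+CX(X+Y).$$
Again (15) follows. □

### 4.2 Randomly perturbed meshes

For area weights, the loss of order requires neither a special body nor a special mesh.

**Assumption (S)** There are $x_0\in\Gamma_C$ and $y_0>0$ such that $W(x_0)\bar u(x_0)\ne0$ and $\bar y\ge y_0$ a.e. near $x_0$.

Where the Gauss curvature does not vanish, $W\bar u\ne0$ just means that the tangential displacement is nonzero. For instance, step 1 above with $\bar y\equiv1$ gives smooth data satisfying (S) and (G$_1$).

Take any meshes satisfying (T). Move each vertex $p^0\in\Gamma_C$, independently, to a uniformly distributed point $p$ of $\Gamma_C\cap B(p^0,\vartheta h)$, keeping the connectivity. Here $\vartheta>0$ is fixed and so small that the new meshes satisfy (T) with constant $2C_T$.

**Theorem 3** *Let (S) hold and let area weights be used on the perturbed mesh. Then, with probability at least $1-\exp(-ch^{-2})$,*
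$$E\ge cR_1(h,\alpha)=c\Big(\alpha+\frac{h^{3/2}}{h+\alpha}\Big)\quad\text{for all }\alpha\in[0,1].$$
*If also (G$_1$) holds, then $E\asymp R_1(h,\alpha)$ on this event.*

We first show that oscillations of the defect force an error.

**Lemma 6** *Fix $K,y_0>0$. Let $\mathcal P$ be a set of pairs $(p,q)$ with $|p-q|\le Kh$ and $\tilde y_p,\tilde y_q\ge y_0$. Then*
$$h\sum_{\mathcal P}|\delta_p-\delta_q|^2\le C(1+\alpha/h)^2X^2.$$

*Proof* Each vertex occurs in a bounded number of pairs, and each pair contributes at most $Ch^3$. If $y_p=0$ at a vertex of a pair, then $|w_p|\ge y_0$. By (10) there are at most $Ch^{-3}X^2$ such vertices, so their pairs contribute at most $CX^2$.

For the other pairs, $g_p=g_q=0$. With $v=\alpha y-B_he$, (8) and $|\delta|\le Ch$ give
$$|\delta_p-\delta_q|^2\le|v_p-v_q|^2+Ch(\bar g_p+\bar g_q).$$
By Lemma 1 b), these pairs contribute at most $C\|v\|_{1/2}^2+Cy_0^{-1}(\tilde y,\bar g)_h$. The last term is $O(h^2)$ by Lemma 2. Finally, Lemma 1, (10) and $X\ge h$ yield
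$$\|v\|_{1/2}\le C(\alpha+\alpha h^{-1}X+X)\le C(1+\alpha/h)X.\qquad\square$$

*Proof of Theorem 3* If $x_1,\dots,x_l$ are the neighbors of $p$ on $\Gamma_h$ in cyclic order, then
$$\sum_{F\ni p}|F|n_F=\frac12\sum_i(x_i-p)\times(x_{i+1}-p)=\frac12\sum_ix_i\times x_{i+1}.$$
By this classical identity, $n_p$ does not depend on the position of $p$, whereas $n(p)$ does.

Fix a neighborhood of $x_0$ in which $\bar y\ge y_0$ and $|W\bar u|\ge c$. In a smaller neighborhood, choose $M\ge ch^{-2}$ pairs of vertices $(p_i,q_i)$ with $|p_i-q_i|\le Kh$, such that all $2M$ vertices are distinct and pairwise nonadjacent. This is possible for a constant $K$ depending on $C_T$.

We condition on the positions of all vertices other than the $p_i$. This fixes $n_{p_i}$, $n_{q_i}$ and $q_i$. Taylor expansion of $n$ and the Hölder continuity of $\bar u$ give
$$\delta_{p_i}-\delta_{q_i}=Z_i+O(h^{3/2}),\qquad Z_i=a_i-(p_i-p_i^0)\cdot(W\bar u)(p_i^0),$$
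with fixed numbers $a_i$. The $Z_i$ are independent. Since $(W\bar u)(p_i^0)$ is tangential and has length at least $c$, the condition $|Z_i|<c_2h$ confines $p_i$ to a strip of width $Cc_2h$. For small fixed $c_2$, this has probability at most $\frac12$.

By Hoeffding's inequality, with probability at least $1-e^{-M/8}$ there are at least $M/4$ indices with $|Z_i|\ge c_2h$. On this event, which does not depend on $\alpha$, Lemma 6 gives $ch\le(1+\alpha/h)^2X^2$. Together with Lemma 5, this proves the lower bound. The last assertion follows from Theorem 1 b). □

### 4.3 The contact pressure

**Corollary 1** *Consider the example of Theorem 2, or meshes in the event of Theorem 3. Let $h\to0$ and $\alpha=\alpha(h)\to0$. Then $\|y-\bar y\|_{L^2(\Gamma_h)}\to0$ if and only if $\alpha/h\to\infty$.*

*Proof* Theorem 1 a) bounds the pressure error by $C(\sqrt{h+\alpha}+h/(h+\alpha))$, which proves sufficiency. If $\alpha\le Kh$ along a subsequence, then $\|e\|^2\ge ch$ there. Now (11) gives $ch\le Ch^2+Ch\|w\|_0$, so that $\|w\|_0\ge c$. Lemma 1 d) completes the proof. □

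## 5 Application to the multigrid method

The preceding results favor $\alpha\gg h$. We show that the multigrid bound of [14] cannot be extended to this range.

Let $\alpha>0$ and $\mathcal A=\{p:g_p=0\}$. At the discrete solution, the semismooth Newton system has the bilinear form
$$a_\alpha(v,v')=a_h(v,v')+\alpha^{-1}\sum_{p\in\mathcal A}m_p(B_hv)_p(B_hv')_p.$$
We consider any cycle that first performs exact or approximate linear subspace corrections in subspaces of
$$\bar{\mathcal W}=\{v\in\mathbf U_h:B_hv=0\text{ on }\mathcal A\},$$
and then a fixed number of symmetric Gauss-Seidel steps in a nodal basis with orthonormal frames. Algorithm MPRSN of [14] has this form. Let $\kappa$ be the $a_\alpha$-norm of the error propagation operator.

**Theorem 4** *If $\bar y\ne0$ and $h\le\alpha\le1$, then $1-\kappa\le C(\alpha+h/\alpha)$. Consequently, in the example of Theorem 2 and on the event of Theorem 3,*
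$$E\ge c\,(1-\kappa)\,h^{1/2}\quad\text{for all }\alpha\in(0,1].$$

In these cases, a contraction number bounded away from one limits the order to $1/2$.

*Proof* We may assume that $\alpha$ is small. Theorem 1 a) and (10) then give $\|y\|_0\le C$ and $(y,1)_h\ge c$. Since $y$ vanishes outside $\mathcal A$, the Cauchy-Schwarz inequality yields $\sum_{\mathcal A}m_p\ge c$.

Let $v$ minimize $a_h(v,v)$ subject to $B_hv=1$ on $\mathcal A$. Then $a_h(v,v)\le C$ by Lemma 1 a), and $a_\alpha(v,v)\ge c/\alpha$. Moreover, $v$ is $a_\alpha$-orthogonal to $\bar{\mathcal W}$, so the subspace corrections leave the error $v$ unchanged.

Let $\mathbf A=\mathbf D-\mathbf L-\mathbf L^T$ be the usual splitting of the matrix of $a_\alpha$, and let $\mathbf r=\mathbf A\mathbf v$. The entries of $\mathbf D$ dominate the diagonal entries of $a_h$, which are at least $ch$. We apply the Cauchy-Schwarz inequality to the elastic part of $\mathbf r$ on the support of each basis function and obtain
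$$\|\mathbf r\|_{\mathbf D^{-1}}^2\le Ca_h(v,v)+\frac C{h\alpha^2}\sum_pm_p^2\le C(1+h/\alpha^2).$$
A forward sweep subtracts $\mathbf s=(\mathbf D-\mathbf L)^{-1}\mathbf r$ from the error. Since $2\mathbf s^T\mathbf r=\mathbf s^T(\mathbf D+\mathbf A)\mathbf s$, it reduces the squared $a_\alpha$-norm by
$$\|\mathbf s\|_{\mathbf D}^2\le4\|\mathbf r\|_{\mathbf D^{-1}}^2.$$
By sparsity, $\mathbf A\le C\mathbf D$, so the new residual has $\mathbf D^{-1}$-norm at most $C\|\mathbf r\|_{\mathbf D^{-1}}$. The same holds for backward sweeps. A fixed number of sweeps therefore gives $1-\kappa^2\le C\alpha(1+h/\alpha^2)$, which proves the first assertion.

The second follows from $E\ge cR_1$. Indeed, $R_1\ge ch^{1/2}$ for $\alpha\le h$, and $R_1\ge ch^{1/2}(\alpha+h/\alpha)$ for $\alpha\ge h$. □

## A Appendix

### A.1 Proof of Lemma 1

By (T), $\partial\Omega_h$ is a normal graph over $\partial\Omega$ with height $O(h^2)$ and slope $O(h)$. Extending the graph displacement with a fixed cutoff gives a bi-Lipschitz map $\Omega\to\Omega_h$ with derivative $I+O(h)$. Hence the Korn, trace and extension estimates hold on $\Omega_h$ with uniform constants.

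The norm $\|\cdot\|_0$ is equivalent to the $L^2$-norm. The $L^2$-projection onto the piecewise linear functions on the quasiuniform mesh of $\Gamma_h$ is $H^1$-stable. Therefore, $L^2$- and $H^1$-bounds for linear maps of nodal vectors can be interpolated.

a) Let $b$ be a fixed Lipschitz function and $|b_p-b(p)|\le Ch$. Then $|b_p-b_q|\le Ch$ along edges, so nodewise multiplication by $(b_p)$ is bounded in $L^2$ and $H^1$, and thus in $H^{1/2}$. We apply this to the components of $n_p$. The first claim follows from the trace theorem. For the second, extend the boundary function with nodal values $z_pn_p$ to $\Omega_h$, with zero Dirichlet values, and apply the Scott-Zhang operator [12]. This operator is $H^1$-stable and preserves piecewise linear boundary values.

b) The first estimate is the inverse inequality, and the second follows by duality. Vertices at distance at most $Kh$ are joined by a bounded number of edges. Hence the left side of the third estimate is at most $C_Kh\|\nabla z\|_{L^2}^2\le C_K\|z\|_{1/2}^2$.

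c) The pointwise positive part does not increase the Slobodeckij norm. It differs from the nodewise positive part by at most $Ch\|\nabla z\|_{L^2}$ in $L^2$ and $C\|\nabla z\|_{L^2}$ in $H^1$. In $H^{1/2}$, the difference is thus at most $Ch^{1/2}\|\nabla z\|_{L^2}\le C\|z\|_{1/2}$.

d) The local averaging operator $\bar y\mapsto\tilde y$ is $L^2$-stable and reproduces constants locally. By Poincaré's inequality it is $H^1$-stable, and hence $H^{1/2}$-stable. The remaining estimates follow from Jensen's inequality and from $\int\phi_p|\bar y-\tilde y_p|^2\le Ch|\bar y|^2_{H^{1/2}(\operatorname{supp}\phi_p)}$. □

### A.2 Proof of Lemma 2

We first prove (9). Green's formula on $\Omega_h$ and (4) give
$$a_h(\bar u,v)-\int_{\Omega_h}f\cdot v=-\int_{\Omega_h\setminus\Omega}(f+\operatorname{div}\sigma(\bar u))\cdot v+\sum_{F\subset\Gamma_h}\int_F\sigma(\bar u)n_F\cdot v.$$
The set $\Omega_h\setminus\Omega$ lies in a boundary strip of width $Ch^2$, on which the $L^2$-norm of $v$ is at most $Ch\|v\|$. Integration along normal segments of length $O(h^2)$ gives
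$$\|\sigma(\bar u)-\sigma(\bar u)\circ\pi\|_{L^2(\Gamma_h)}\le Ch.$$
Using (4), $|n_F-n|\le Ch$ and (5), we see that the right side of Green's formula equals
$$-\sum_p\int_{\Gamma_h}\bar y\phi_p\,n\cdot v(p)+O(h)\|v\|=-(\tilde y,B_hv)_h+O(h)\|v\|.$$
Subtracting from (6) and using $\|\bar u-I_h\bar u\|\le Ch$ proves (9).

For the complementarity term we follow the idea of Drouet and Hild [4] of exploiting the size of the zero sets of $\bar y$ and $\bar g$ in each face. Since $\bar y\bar g=0$,
$$(\tilde y,\bar g)_h=\sum_F\int_F\bar y\,(I_h\bar g-\bar g).$$
Rescale $F$ to unit size, and let $S=\{\bar g>0\}\cap F$ and $\tau=|S|/|F|$. If $\tau=0$, the integral vanishes because $\bar g$ is continuous. Otherwise, the embedding $H^{1/2}\subset L^4$ bounds the $L^4$-distance of $\bar y$ from its mean by $C|\bar y|_{1/2,F}$. Since $\bar y=0$ on $S$, it follows that
$$\|\bar y\|_{L^1(F)}\le C\tau^{-1/4}|\bar y|_{1/2,F}.$$
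We claim that
$$\|I_h\bar g-\bar g\|_{L^\infty(F)}\le C\tau^{1/4}|\nabla\bar g|_{1/2,F}.$$
For $\tau\ge\frac12$ this is the Bramble-Hilbert lemma. For $\tau<\frac12$, both $\bar g$ and $\nabla\bar g$ vanish a.e. on $F\setminus S$, so $\|\nabla\bar g\|_{L^4(F)}\le C|\nabla\bar g|_{1/2,F}$. The potential estimate on convex sets [7, Lem. 7.16] and Hölder's inequality give
$$|\bar g(x)|\le C\int_S\frac{|\nabla\bar g(x')|}{|x-x'|}\,dx'\le C\|\nabla\bar g\|_{L^4(F)}\Big(\int_S|x-x'|^{-4/3}dx'\Big)^{3/4}.$$
The last integral is at most $C\tau^{1/3}$, which proves the claim.

Scaling back, the contribution of $F$ is at most $Ch^2|\bar y|_{1/2,F}|\nabla\bar g|_{1/2,F}$. Summation with the Cauchy-Schwarz inequality yields $(\tilde y,\bar g)_h\le Ch^2$. □
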